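\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\Spd}{\mathbb{S}^{d-1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\inner[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of reconstruction in sparse geometric random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

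\begin{document}
\maketitle

\begin{abstract}
Eldan, Mikulincer and Pieters proved that, under a spectral gap condition, the latent positions in a geometric random graph of bounded expected degree can be approximately recovered. We give a short proof of their theorem, with a polynomial-time algorithm and with no assumption on the decay of eigenvalues. Matrix concentration, removal of high-degree vertices and eigenvector perturbation are replaced by the law of large numbers and one union bound. Independently, we derive their two non-percolation results for trees from a single reflection coupling.
\end{abstract}

\section{Introduction}

In community detection one observes a network and tries to infer the hidden attributes of the vertices that produced its edges. In the stochastic block model, surveyed in \cite{Abbe}, the attribute is one of finitely many labels. Eldan, Mikulincer and Pieters \cite{EMP} studied a continuous version, in which the attribute is a point on a sphere and the chance of an edge depends on the distance between its endpoints. Their main theorem says that the points can be approximately located even when the expected degrees stay bounded.

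The obstacle in this regime is that atypically large degrees prevent the adjacency matrix from concentrating in operator norm. The purpose of this note is to show that the theorem does not require such concentration. A one-sided estimate on bounded vectors is enough, and that estimate is elementary.

\subsection{Inference in geometric random graphs}

Fix $d\ge2$ and let $\sigma$ be the uniform probability measure on $\Spd$. Let $\vphi(x,y)=f(\inner{x}{y})$, where $f:[-1,1]\to\RR_+$ is measurable, bounded and not identically zero. Draw $X_1,\dots,X_n$ independently from $\sigma$. Given these points, join each pair $i\ne j$ independently with probability $\frac1n\vphi(X_i,X_j)$, and let $A$ be the adjacency matrix. The kernel stays fixed as $n\to\infty$, and \emph{with high probability} means with probability tending to one.

\begin{definition}
The model is \emph{$\eps$-reconstructible} if some algorithm computes from $A$ a matrix $\mathcal X$ which, with high probability, satisfies
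\[
\frac1{n^2}\sum_{i,j}\big|\mathcal X_{ij}-\inner{X_i}{X_j}\big|^2\le\eps .
\]
\end{definition}

The spherical harmonics form an orthonormal basis $(\psi_k)_{k\ge0}$ of $L^2(\sigma)$ that diagonalizes every rotation-invariant kernel. Thus, in $L^2(\sigma\otimes\sigma)$,
\[
\vphi=\sum_{k\ge0}\lambda_k\,\psi_k\otimes\psi_k,\qquad \sum_{k\ge 0}\lambda_k^2<\infty .
\]
We index them so that $\psi_0=1$ and $\psi_k(x)=\sqrt d\,x_k$ for $1\le k\le d$, and we set
\[
\lambda:=\lambda_1=\dots=\lambda_d,\qquad
\Delta:=\inf_{k>d}|\lambda_k-\lambda|,\qquad
L:=\norm{\vphi}_\infty=\sup_{x,y}\vphi(x,y).
\]
The following is the reconstruction theorem of \cite{EMP}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $C(\eps,d)=\max\{1,10^5/(\eps d)\}$. If
\begin{equation}\label{eq:gap}
\Delta^2\ge C(\eps,d)\,L,
\end{equation}
then the model is $\eps$-reconstructible. The algorithm runs in polynomial time and uses only $A$, $\lambda$ and $L$.
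\end{theorem}

\begin{remark}
In \cite{EMP} there are two further standing assumptions: that the eigenvalues decay quadratically, and that $\lambda$ is separated from all the others, including $\lambda_0$. We use only \eqref{eq:gap}.
\end{remark}

\paragraph{Methods and related works.}
The sum of the positions of the neighbors of a vertex $i$ equals $\lambda X_i$, up to noise of order $\sqrt L$. Among all systems of unit vectors with this property, our estimator picks the one that is most spread out. Let $M=\EE[A\mid X_1,\dots,X_n]$. The analysis has three steps.
\begin{enumerate}
\item An approximate $\lambda$-eigenvector of $M$ is nearly an affine function of the positions.
\item The coordinates of the positions are approximate $\lambda$-eigenvectors of $A$.
\item An approximate $\lambda$-eigenvector of $A$ \emph{with bounded entries} is also one of $M$.
\end{enumerate}
Step 3 is the main point. If $y$ is bounded, then so is $(M-\lambda)y$. The noise $A-M$ therefore has to be tested only on pairs of bounded vectors, and a Chernoff bound handles those.

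The proof in \cite{EMP} analyzes a different, spectral, estimator. It uses the matrix Bernstein inequality, an eigenvalue concentration theorem for kernel matrices, two applications of the Davis--Kahan theorem, and the operator norm bound of Le, Levina and Vershynin \cite{LLV} for graphs with their high-degree vertices removed. None of these is used here. The one substantial inequality we quote is Grothendieck's, and it serves only to make the algorithm efficient (Remark~\ref{rem:noG}).

Several ingredients come from earlier work. Step 1 follows the truncation method of Koltchinskii and Gin\'e \cite{KG}. The union bound in Step 3 is a variant of the easy, ``light pairs'', half of the Kahn--Szemer\'edi argument \cite{FKS,FO}; the harder half never arises. Applying Grothendieck's inequality to the noise is the idea of Gu\'edon and Vershynin \cite{GV}, which Choi \cite{Choi} used for latent space models. Their cut norm bound, inserted directly in Step 3, would require $\Delta^2\gtrsim L^{3/2}$, so we prove the weighted bound \eqref{eq:scalar} instead. Semidefinite constraints that involve polynomials in $A$ appear in the work of Banks, Mohanty and Raghavendra \cite{BMR}. For spectral recovery of positions when the degrees are at least logarithmic, see \cite{AD,FZ}. For a non-backtracking approach to sparse graphs with low-rank expectation, see \cite{SM}.

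\subsection{Percolation of geometric information in trees}

The paper \cite{EMP} also treats a broadcast model, for which there is a short argument as well. It is independent of Theorem~\ref{thm:main}. Normalize the kernel so that $\int\vphi(x,y)\,d\sigma(y)=1$, and let $T$ be a rooted tree with finite levels $T_k$. The root receives a uniform label in $\Spd$, and the children of a vertex labeled $x$ receive independent labels with law $\vphi(x,\cdot)\,d\sigma$. Let $\mu_k$ be the conditional law of the root's label given the labels on $T_k$. There is \emph{zero information flow} if $\EE\,\TV(\mu_k,\sigma)\to0$.

\begin{theorem}\label{thm:tree}
If $f$ is nondecreasing, then $\EE\,\TV(\mu_k,\sigma)\le f(1)\,|T_k|\,\lambda^{k-1}$ for all $k\ge1$. In particular, there is zero information flow if $|T_k|=O(q^k)$ and $q\lambda<1$.
\end{theorem}

\paragraph{Related results.}
In \cite{EMP} the condition $q\lambda<1$ is obtained for the Gaussian kernel on the circle, and a more restrictive condition for general monotone kernels. Theorem~\ref{thm:tree} contains both results (Remark~\ref{rem:tree}). The use of reflections and of a union bound over $T_k$ comes from \cite{EMP}, and has a discrete precursor in \cite{Mossel}. We phrase it as a reflection coupling, in the manner of \cite{LR}, and compute the rate of coalescence from an explicit eigenfunction.

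\section{The upper bound: Proof of Theorem \ref{thm:main}}

Since $\lambda_k\to0$ and $|\lambda_k|\le L$, condition \eqref{eq:gap} gives
\[
\sqrt L\le\Delta\le|\lambda|\le L,\qquad\text{and hence}\qquad L\ge1 .
\]
For matrices, $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ denote the Frobenius inner product and norm, and $Y_i$ is the $i$th row of $Y$. We write $A-\lambda$ for $A-\lambda\Id$. Let $\cY$ be the set of $n\times n$ matrices whose rows are unit vectors. Let $X$ be the $n\times d$ matrix with rows $X_i$, which we also regard as an element of $\cY$ by adding zero columns. Error terms $o(\cdot)$ are meant in probability and are uniform over $Y\in\cY$.

The estimator is $\mathcal X=YY^T$, where $Y$ solves
\begin{equation}\label{eq:program}
\text{minimize}\quad\sum_{i,j}\big(1+\inner{Y_i}{Y_j}\big)^2
\quad\text{over all }Y\in\cY\text{ with }\norm{(A-\lambda)Y}^2\le9nL .
\end{equation}
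If no $Y$ is feasible, we output $0$. Write $A=M+E$, where $M_{ij}=\frac1n\vphi(X_i,X_j)$ for $i\ne j$ and $M_{ii}=0$. The first lemma concerns $M$ alone.

\begin{lemma}\label{lem:kernel}
We have $\norm{(M-\lambda)X}=o(\sqrt n)$. Moreover, for all $Y\in\cY$,
\[
1-\frac1{n^2}\sum_{i,j}\big(1+d\inner{X_i}{X_j}\big)\inner{Y_i}{Y_j}
\le\frac{\norm{(M-\lambda)Y}^2}{n\Delta^2}+o(1).
\]
\end{lemma}

\begin{proof}
Fix $r\ge d$. Let $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_r)$, and let $\Psi$ be the matrix with entries $\psi_k(X_i)/\sqrt n$ for $1\le i\le n$ and $0\le k\le r$. Using Parseval's identity for the off-diagonal entries, and boundedness of $\psi_0,\dots,\psi_r$ for the diagonal ones, we get
\begin{equation}\label{eq:trunc}
\EE\norm{M-\Psi\Lambda\Psi^T}^2\le\sum_{k>r}\lambda_k^2+O_r(1/n).
\end{equation}
By the law of large numbers, $\Psi^T\Psi\to\Id$. So $U=\Psi(\Psi^T\Psi)^{-1/2}$ is defined with high probability, has orthonormal columns, and satisfies $\norm{U-\Psi}=o(1)$. Now let $r\to\infty$ with $n$, slowly enough that this remains true and that the right side of \eqref{eq:trunc} tends to zero.

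Put $N=U\Lambda U^T$, and let $P$ be the orthogonal projection onto the span of columns $0,\dots,d$ of $U$. Since $|\lambda_k|\le L$, replacing $\Psi$ by $U$ costs $o(1)$, and so
\begin{equation}\label{eq:approx}
\norm{M-N}=o(1),\qquad
\norm{P-\tfrac1n(\mathbf 1\mathbf 1^T+dXX^T)}=o(1).
\end{equation}
The matrix $N-\lambda$ annihilates columns $1,\dots,d$ of $U$, and the same columns of $\Psi$ form $\sqrt{d/n}\,X$. This gives the first claim.

Next, $N$ commutes with $P$, and its eigenvalues on $\ker P$ lie in $\{0,\lambda_{d+1},\dots,\lambda_r\}$. All of these are at distance at least $\Delta$ from $\lambda$. Hence
\[
\Delta^2\big(n-\inner{P}{YY^T}\big)=\Delta^2\norm{Y-PY}^2
\le\norm{(N-\lambda)Y}^2=\norm{(M-\lambda)Y}^2+o(n).
\]
As $\norm{YY^T}\le n$, the second claim follows from \eqref{eq:approx}.
\end{proof}

We next check that the true positions are feasible for \eqref{eq:program}.

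\begin{lemma}\label{lem:feasible}
We have $\norm{(A-\lambda)X}\le(2+o(1))\sqrt{nL}$.
\end{lemma}

\begin{proof}
Condition on $X$, and split $E=E^++E^-$ into its upper and lower triangular parts. The rows $\xi_i=\sum_{j>i}E_{ij}X_j$ of $E^+X$ are independent, and $\EE\norm{\xi_i}^2=\sum_{j>i}\mathrm{Var}(A_{ij})\le L$. Their fourth moments are bounded uniformly in $n$ and $X$, because $\norm{\xi_i}\le\deg(i)+L$ and $\deg(i)$ is stochastically dominated by $\mathrm{Bin}(n,L/n)$. Chebyshev's inequality gives $\norm{E^+X}^2\le nL+o(n)$, and the same holds for $E^-$. The remaining term $(M-\lambda)X$ is negligible by Lemma~\ref{lem:kernel}.
\end{proof}

To pass from $A$ back to $M$, we use Grothendieck's inequality in the following form (see \cite[Theorem 3.1]{GV}). If a real matrix $B$ satisfies $\sum_{i,j}B_{ij}s_it_j\le b$ for all signs $s_i,t_j\in\{\pm1\}$, then $\sum_{i,j}B_{ij}\inner{u_i}{v_j}\le2b$ for all Euclidean vectors $u_i,v_j$ of norm at most one.

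\begin{lemma}\label{lem:noise}
With high probability, every $Y\in\cY$ satisfies
\[
\norm{(M-\lambda)Y}^2\le2\norm{(A-\lambda)Y}^2+4\cdot10^4\,nL .
\]
\end{lemma}

\begin{proof}
Condition on $X$. We first show that, with high probability,
\begin{equation}\label{eq:scalar}
\inner{z}{Ey}\le25\sqrt L\,(\norm z^2+n)
\qquad\text{for all }y\in\{\pm1\}^n,\ z\in[-\sqrt L,\sqrt L]^n .
\end{equation}
Fix $y\in\{\pm1\}^n$ and an \emph{integer} vector $z$ with $\norm z_\infty\le2\sqrt L$. Then
\[
\frac{\inner{z}{Ey}}{4\sqrt L}=\sum_{i<j}c_{ij}E_{ij},\qquad
c_{ij}=\frac{z_iy_j+z_jy_i}{4\sqrt L}\in[-1,1],\qquad
\sum_{i<j}c_{ij}^2\le\frac{n\norm z^2}{8L}.
\]
The variables $E_{ij}$, $i<j$, are independent centered Bernoulli variables. For $|c|\le1$ they satisfy $\EE e^{cE_{ij}}\le\exp\big(M_{ij}(e^c-1-c)\big)\le e^{c^2L/n}$. By Markov's inequality,
\[
\PP\Big(\inner{z}{Ey}>8\sqrt L\,(\norm z^2+n)\Big)
\le e^{\norm z^2/8-2\norm z^2-2n}\le e^{-\norm z^2-2n}.
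\]
Since $\sum_{k\in\ZZ}e^{-k^2}<2$, the sum of these probabilities over all such $y$ and $z$ is at most $(4/e^2)^n$, which tends to zero. Assume that none of these events occurs. Given $y$ and a real $z$ as in \eqref{eq:scalar}, round each $z_i$ up if $(Ey)_i\ge0$ and down otherwise. The resulting integer vector $z'$ satisfies
\[
\inner{z}{Ey}\le\inner{z'}{Ey},\qquad
\norm{z'}_\infty\le\sqrt L+1\le2\sqrt L,\qquad
\norm{z'}^2\le2\norm z^2+2n,
\]
and \eqref{eq:scalar} follows.

Now let $Y\in\cY$, and let $Z$ be any $n\times n$ matrix whose rows have norm at most $\sqrt L$. Apply Grothendieck's inequality to $B_{ij}=\norm{Z_i}E_{ij}$. Its hypothesis is \eqref{eq:scalar} with $z_i=s_i\norm{Z_i}$, and it yields
\begin{equation}\label{eq:vector}
\inner{Z}{EY}\le50\sqrt L\,(\norm Z^2+n).
\end{equation}
The rows of $W=(M-\lambda)Y$ have norm at most $L+|\lambda|\le2L$. We may therefore take $Z=-W/(200\sqrt L)$, which gives $-\inner{W}{EY}\le\frac14\norm W^2+10^4nL$. Consequently,
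\[
\norm{(A-\lambda)Y}^2=\norm{W+EY}^2\ge\norm W^2+2\inner{W}{EY}
\ge\tfrac12\norm W^2-2\cdot10^4\,nL.\qedhere
\]
\end{proof}

The theorem follows by expanding a square.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:feasible}, $X$ is feasible for \eqref{eq:program} with high probability. Let $Y$ be any feasible point whose objective value exceeds that of $X$ by at most $o(n^2)$, for instance a minimizer. Put
\[
G=YY^T,\qquad G_*=XX^T,\qquad
a=\frac1{n^2}\sum_{i,j}G_{ij}=\Big\lVert\frac1n\sum_iY_i\Big\rVert^2\ge0 .
\]
The law of large numbers gives $\frac1n\sum_iX_i=o(1)$ and $n^{-2}\norm{G_*}^2=\norm{\frac1nX^TX}^2=\frac1d+o(1)$. Comparing the objective values of $Y$ and $X$, we obtain
\[
\frac{\norm G^2}{n^2}\le\frac1d-2a+o(1).
\]
Since $Y$ is feasible, Lemma~\ref{lem:noise} gives $\norm{(M-\lambda)Y}^2\le\kappa nL$ with $\kappa=18+4\cdot10^4$. Lemma~\ref{lem:kernel} then gives
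\[
\frac{\inner{G}{G_*}}{n^2}\ge\frac1d\Big(1-a-\frac{\kappa L}{\Delta^2}\Big)-o(1).
\]
Therefore
\[
\frac{\norm{G-G_*}^2}{n^2}\le\frac{2\kappa L}{d\Delta^2}-2a\Big(1-\frac1d\Big)+o(1).
\]
As $a\ge0$ and $2\kappa<10^5$, condition \eqref{eq:gap} makes this at most $\eps$ with high probability.

It remains to check the running time. In terms of $G$, program \eqref{eq:program} minimizes the convex function $\norm{G+\mathbf 1\mathbf 1^T}^2$ subject to
\[
G\succeq0,\qquad G_{ii}=1\ \text{ for all } i,\qquad \tr\big((A-\lambda)^2G\big)\le9nL .
\]
The feasible set lies in a ball of radius $n$. Within the space of symmetric matrices with unit diagonal, it contains with high probability the ball of radius $\frac1n$ around $(1-\frac1n)G_*+\frac1n\Id$. This follows from the slack in Lemma~\ref{lem:feasible} and from $\EE\tr\big((A-\lambda)^2\big)=O(n)$. The ellipsoid method \cite{GLS} thus finds, in polynomial time, a feasible $G$ whose value is within $1$ of the optimum.
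\end{proof}

\begin{remark}\label{rem:noG}
The statement in \cite{EMP} does not restrict the running time, and for that statement Grothendieck's inequality is unnecessary. Let $\cY$ consist of $n\times d$ matrices with unit rows. By linearity in $y$, inequality \eqref{eq:scalar} holds for all $y\in[-1,1]^n$. Summing it over the $d$ columns gives \eqref{eq:vector} with $dn$ in place of $n$. The same proof then bounds the error by $10^5L/\Delta^2$, and the algorithm is an exhaustive search with rows in a $\frac1n$-net of $\Spd$.
\end{remark}

\section{The lower bound: Proof of Theorem \ref{thm:tree}}

Let $\nu_x$ be the law of the labels on $T_k$ when the root is labeled $x$. By Bayes' rule and convexity, $\EE\,\TV(\mu_k,\sigma)\le\sup_{x,x'}\TV(\nu_x,\nu_{x'})$. It therefore suffices to couple the processes started from two given points.

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Fix $x\ne x'$, and let $R$ be the reflection that exchanges them. Put $h(u)=\inner{u}{x-x'}$ and $H=\{u\in\Spd:h(u)>0\}$, so that $x\in H$. For $u\in H$ define
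\[
K(u,v)=\vphi(u,v)-\vphi(Ru,v).
\]
Since $f$ is nondecreasing, $K(u,v)$ is nonnegative for $v\in H$ and nonpositive otherwise.

We couple the two processes from the root down, independently for different children. If a vertex has the same label in both, then so do its children. If its labels are $(u,Ru)$ with $u\in H$, then a child receives the labels
\[
(v,v)\ \text{ with density }\min\{\vphi(u,v),\vphi(Ru,v)\},\qquad
(v,Rv)\ \text{ with density }K(u,v)\mathbf 1_H(v).
\]
The two marginal densities are $\vphi(u,\cdot)$ and $\vphi(Ru,\cdot)$, as required. Viewing $K$ as an integral operator on $L^2(H,\sigma)$, we see that the labels of a given vertex in $T_k$ differ with probability $(K^k1)(x)$.

Since $\vphi(Ru,v)=\vphi(u,Rv)$, the kernel $K$ is symmetric on $H\times H$. Since also $h\circ R=-h$, we have $Kh(u)=\int_{\Spd}\vphi(u,v)h(v)\,d\sigma(v)=\lambda h(u)$. Schur's test now bounds the norm of $K$ by $\lambda$. Indeed, Cauchy--Schwarz gives $(Kg)^2\le\lambda h\cdot K(g^2/h)$, and the right side has integral $\lambda^2\int_Hg^2\,d\sigma$. As $0\le K\le f(1)$ on $H\times H$, it follows that
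\[
(K^k1)(x)\le f(1)\,\norm{K^{k-1}1}_{L^2(H,\sigma)}\le f(1)\,\lambda^{k-1}.
\]
A union bound over $T_k$ completes the proof.
\end{proof}

\begin{remark}\label{rem:tree}
By Jacobi's triple product, the Gaussian kernel of variance $\beta$ on the circle has density $\prod_{m\ge1}(1-\rho^{2m})(1+2\rho^{2m-1}\cos\theta+\rho^{4m-2})$, where $\rho=e^{-\beta/2}$. This increases with $\cos\theta$, so Theorem~\ref{thm:tree} applies. The general result of \cite{EMP} assumes that $f$ is monotone with $\lambda>0$, hence nondecreasing, and that for some universal $c>0$,
\[
q\le\big(1-c\,\tau(1-\lambda)^2\big)^{-1},\qquad
\tau=\frac{\ln\lambda}{\ln\big(\lambda(1-\lambda)/f(1)\big)} .
\]
Here $0<\tau<1$, because $\lambda<1\le f(1)$. So this condition implies $q\lambda<1$ even with $c=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{J. Mach. Learn. Res.} 18, 2018.

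\bibitem{AD} E.~Araya Valdivia and Y.~De Castro. Latent distance estimation for random geometric graphs. In \emph{NeurIPS}, 2019. arXiv:1909.06841.

\bibitem{BMR} J.~Banks, S.~Mohanty and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. In \emph{SODA}, 2021. arXiv:1911.01960.

\bibitem{Choi} D.~Choi. A semidefinite program for structured blockmodels. arXiv:1611.05407, 2016.

\bibitem{EMP} R.~Eldan, D.~Mikulincer and H.~Pieters. Community detection and percolation of information in a geometric setting. \emph{Combin. Probab. Comput.} 31, 2022.

\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.

\bibitem{FZ} M.~Fernandez V and Y.~Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

\bibitem{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi. On the second eigenvalue in random regular graphs. In \emph{STOC}, 1989.

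\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016. arXiv:1411.4686.

\bibitem{KG} V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6(1):113--167, 2000.

\bibitem{LLV} C.~M.~Le, E.~Levina and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.

\bibitem{LR} T.~Lindvall and L.~C.~G.~Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14, 1986.

\bibitem{Mossel} E.~Mossel. Reconstruction on trees: beating the second eigenvalue. \emph{Ann. Appl. Probab.} 11, 2001.

\bibitem{SM} L.~Stephan and L.~Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.

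\end{thebibliography}
\end{document}
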